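\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{T_{\mathrm{route}}}
\newcommand{\Tf}{T_{\mathrm{fix}}}
\newcommand{\gr}{\gamma_{\mathrm{route}}}
\newcommand{\gf}{\gamma_{\mathrm{fix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aim}{aim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{How Much Can a PDE Router Gain over a Fixed Schedule?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid PDE solver can choose among $K$ classical and neural solvers by
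inspecting its current state, or it can follow a schedule fixed in advance. We
determine how much the first option can gain in worst-case time. Suppose the
error maps fix the origin and are $1$-Lipschitz, and some router halves every
error within $T$ steps. The maps may be nonlinear, and the router may see the
true error. We prove that for every distribution of initial errors in a ball, a
single schedule of $O(T^2\log K)$ steps brings the root-mean-square error down to
half the radius. The bound is independent of the grid size, and its order is
optimal in both $T$ and $K$. For linear solvers we find the optimal bound at every
tolerance: up to a constant, the speedup is at most one plus the number of bits
of routing decisions per bit of accuracy. The asymptotic form of this bound is a
sharp inequality between the joint spectral radius, the lower spectral radius and
the stabilizability radius of any finite set of matrices. For classical smoothers,
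the largest speedup per halving falls to $\Theta(\log K)$.
\end{abstract}

Relaxation methods remove oscillatory error quickly, and neural operators are good
at removing smooth error. Hybrid PDE solvers use both. HINTS \citep{zhang2024}
alternates them on a fixed timetable. \citet{rayan2025} replace the timetable by a
\emph{router}, which examines the state of the iteration and picks the next solver
from an ensemble. They prove an approximation guarantee for a greedy router, train
a network to imitate it, and report shorter solution times than HINTS.

That comparison changes two things at once. A router can produce many more
sequences than HINTS, and it can produce a different sequence for each right-hand
side. Only the second ability needs a router at test time, since one good sequence
could be found offline and stored. The case for routing therefore depends on how
much faster the best router can be than the best stored sequence.

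The immediate bound is exponential. A router that takes $T$ steps chooses among
$K^T$ sequences, and a schedule that cannot see the state might have to try them
all. Without a stability assumption the gap is even infinite, already for two
$2\times2$ matrices \citep{stanford1994}. We show that under the zero-preserving
contraction assumption of \citet{rayan2025}, the largest possible gap is
quadratic. Our contributions are as follows.
\begin{itemize}
\item For nonlinear ensembles, we convert any router with halving time $T$ into a
fixed schedule with halving time $O(T^2\log K)$ (Theorem~\ref{th:main}). We assume
neither commutativity nor postfix monotonicity. The schedule consists of decisions
that the router makes on averages of training errors.
\item For linear ensembles, we compare routers and schedules at equal tolerance
(Theorem~\ref{th:linear}) and in asymptotic rate (Theorem~\ref{th:radii}). The
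latter result strengthens an inequality of \citet{dettmann2025} for switched
systems. For smoothers such as damped Jacobi, Gauss--Seidel and SOR, we reduce the
overhead per halving to $O(\log K)$ (Theorem~\ref{th:smoother}).
\item We construct ensembles on which the quadratic and logarithmic gaps occur for
every $K\ge2$, and others on which the rate inequality becomes an equality in the
limit (Theorem~\ref{th:lower}).
\end{itemize}

\section{Background}

Throughout, $\R^N$ carries an arbitrary inner product $\ip{\cdot}{\cdot}$ with norm
$\|\cdot\|$, for example the Euclidean or the energy inner product. Adjoints and
covariances refer to this inner product. Logarithms are natural,
$t_+=\max\{t,0\}$, and $c,C$ denote positive absolute constants.

\subsection{Hybrid Iterative Solvers}

Fix a discretized linear PDE $\mathcal Lu=f$, with $\mathcal L\in\R^{N\times N}$
invertible, and $K\ge2$ preconditioning functions $C_1,\dots,C_K$. Solver $j$
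replaces the iterate $u^{(t)}$ by $u^{(t)}+C_j(f-\mathcal Lu^{(t)})$. It acts on the
error $e=u-u^{(t)}$ through the map
\[
E_j=I-C_j\circ\mathcal L .
\]
Conversely, every map $E_j$ arises from some $C_j$. For a sequence
$S=(S_1,\dots,S_n)\in[K]^*$, let $E_S=E_{S_n}\circ\dots\circ E_{S_1}$. We write
$S\oplus S'$ for concatenation.

We call the ensemble \emph{nonexpansive} if
\begin{equation}\label{eq:nonexp}
E_j(0)=0,\qquad \|E_j(x)-E_j(y)\|\le\|x-y\|\qquad\text{for all }j,x,y .
\end{equation}
This is the contraction assumption of \citet{rayan2025}, with Lipschitz constant
one also allowed. The ensemble is \emph{scale equivariant} if $E_j(tx)=tE_j(x)$ for
$t\ge0$. Linear solvers are scale equivariant. So are bias-free ReLU networks, and
networks that normalize the residual and rescale their output.

\subsection{Switched Linear Systems}

A linear ensemble has three standard asymptotic rates:
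\[
\hat\rho=\lim_{n}\max_{|S|=n}\|E_S\|^{1/n},\qquad
\check\rho=\lim_{n}\min_{|S|=n}\|E_S\|^{1/n},\qquad
\tilde\rho=\lim_{n}\max_{\|e\|=1}\min_{|S|=n}\|E_Se\|^{1/n}.
\]
By submultiplicativity, each limit exists and equals the infimum over $n$. These
are the joint spectral radius, the lower spectral radius and the stabilizability
radius \citep{jungers2017}, and $\tilde\rho\le\check\rho\le\hat\rho$. Periodic
schedules can come arbitrarily close to the convergence factor $\check\rho$, and
routers can come arbitrarily close to $\tilde\rho$.

\section{General Framework for Routers and Schedules}

An \emph{$\eps$-router} is a Borel map $r:\R^N\to[K]^*$, taking finitely many
values, such that
\[
\|E_{r(e)}(e)\|\le\eps\|e\|\qquad\text{for every }e .
\]
We call its values \emph{blocks} and write $M$ for their number. A deterministic
step-by-step policy that always reaches relative error $\eps$ in bounded time gives
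such a map by recording its decisions. The definition also allows knowledge of the
true error and unlimited lookahead, so our limits apply to greedy, learned and
optimal routers alike. Applying $r$ successively $k$ times gives an
$\eps^k$-router $r^k$ with at most $M^k$ values.

We compare the following two times.
\begin{itemize}
\item $\Tr(\eps)$ is the least $T$ for which some $\eps$-router has all blocks of
length at most $T$.
\item $\Tf(\eps)$ is the least $n$ such that, for every $R>0$ and every probability
law $\mu$ on $\{\|e\|\le R\}$, some $S$ with $|S|\le n$ satisfies
$\Ex_{e\sim\mu}\|E_S(e)\|^2\le\eps^2R^2$.
\end{itemize}
Thus a fixed schedule may be tuned to the data distribution, but it is the same for
all instances. By the minimax theorem, one could equivalently ask, for each $R$, for
a random sequence that is independent of $e$ and meets the mean-square bound at
every $e$ in the ball. Point masses show that $\Tr(\eps)\le\Tf(\eps)$. Under
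\eqref{eq:nonexp}, blocks can be padded to a common length $T$, so we may assume
$M\le K^T$.

If the $E_j$ are linear and share an orthonormal eigenbasis, then $\Tf=\Tr$. To see
this, let $\bar e$ have coordinates $(\Ex_\mu e_i^2)^{1/2}$ in that basis. Then
$\|\bar e\|\le R$ and $\Ex_\mu\|E_Se\|^2=\|E_S\bar e\|^2$ for all $S$, so
$r(\bar e)$ is the required schedule. In general no single vector represents the
distribution, and we must query the router repeatedly.

\section{Replay Algorithm}\label{sec:replay}

Our main result bounds the cost of removing feedback by the logarithm of the number
of blocks.

\begin{restatable}{theorem}{thmmain}\label{th:main}
Suppose a nonexpansive ensemble has a $\frac12$-router with at most $M$ blocks,
where $M\ge2$. Let $0<\eps\le\frac12$.
\begin{enumerate}
\item[(i)] For every law $\mu$ on $\{\|e\|\le R\}$, some concatenation $S$ of at most
$C\log M\,\log^2(1/\eps)$ blocks satisfies $\Ex_\mu\|E_S(e)\|^2\le\eps^2R^2$.
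\item[(ii)] If the ensemble is scale equivariant, then for every law $\mu$ with
finite second moment, some concatenation $S$ of at most $C\log M\,\log(1/\eps)$
blocks satisfies $\Ex_\mu\|E_S(e)\|^2\le\eps^2\,\Ex_\mu\|e\|^2$.
\end{enumerate}
In particular, with $T=\Tr(\frac12)$, a scale-equivariant ensemble satisfies
\[
\Tf(\eps)\le C\,T^2\log K\,\log(1/\eps),
\]
and a general one satisfies the same bound with $\log^2(1/\eps)$.
\end{restatable}

The proof is in Appendix~\ref{app:main}. The schedule is assembled from the
router's own blocks, so the theorem also covers solvers of unequal cost. The
wall-clock time of the schedule is at most the number of blocks times the router's
worst-case time for one halving.

The central step is Algorithm~\ref{alg:replay}. Write $F\mu$ for the law of $F(x)$
when $x\sim\mu$. We measure progress by the potential
\begin{equation}\label{eq:V}
V(\mu)=\Ex\|x\|^2+\tfrac12\Ex\|x-x'\|^2,\qquad x,x'\sim\mu\text{ independent}.
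\end{equation}
The second term is included because a nonlinear solver may bring errors closer
together without making them smaller. For a vector $u$, let
\[
\aim(\mu,u)=r\big(\Ex_\mu[\,x\mid\ip xu>0\,]\big)
\]
be the block that the router selects for the centroid of a half-space. If the
half-space has probability zero, $\aim(\mu,u)$ is the empty sequence.

\begin{algorithm}[ht]
\caption{Replay algorithm for building a fixed schedule}\label{alg:replay}
\begin{algorithmic}
\Require a $\frac12$-router $r$ with at most $M$ blocks, a law $\mu$ on the unit ball
\State $S\gets\emptyset$, \quad $m\gets\lceil300\log M\rceil$
\While{$\Ex_\mu\|x\|^2>1/2$}
\State Draw $x_1,\dots,x_m$ independently from $\mu$
\State $y\gets(x_1+\dots+x_m)/(16m)$, \quad $B\gets r^6(y)$
\State $B^1\gets r(\Ex_\mu x)$
\State $B^2\gets\aim\big(\mu,-(x_1+\dots+x_{m-1})\big)$
\State $B^3\gets B\oplus\aim\big(E_B\mu,E_B(y)\big)$
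\State Choose $i\in\{1,2,3\}$ minimizing $V(E_{B^i}\mu)$
\State $S\gets S\oplus B^i$, \quad $\mu\gets E_{B^i}\mu$
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

When $\mu$ is the empirical law of a training set, every expectation in the
algorithm is a finite sum. True errors are needed only offline.

\begin{restatable}{proposition}{propround}\label{th:round}
For a nonexpansive ensemble, each round of Algorithm~\ref{alg:replay} lowers $V$ by
more than $1/(256m)$ in conditional expectation. Hence the expected number of rounds
is at most $512m$, and the expected number of blocks in $S$ is at most $3584m$.
\end{restatable}

The idea is as follows. The map $E_B$ sends $y$ almost to the origin, and each $x_i$
is typically closer to $y$ than to the origin, by an amount of order $1/m$. Since
$E_B$ is $1$-Lipschitz, it must shrink the samples by about this amount. The router
has only $M^6$ possible answers, which is too few to tailor one to these particular
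samples. The gain therefore extends to the whole distribution. This reasoning can
fail if the errors lean in a common direction, either before or after $E_B$. In that
case, aiming at a centroid lowers $V$ instead. Appendix~\ref{app:round} gives the
proof.

\section{Linear Ensembles}\label{sec:linear}

Theorem~\ref{th:main} measures a router by its halving time. A router might do
better at high accuracy, by first steering the error into a favorable direction and
then removing many digits quickly. For linear solvers we can account for this too.

\begin{restatable}{theorem}{thmlinear}\label{th:linear}
Suppose a linear nonexpansive ensemble has an $\eps$-router with at most $M$ blocks,
where $0<\eps\le\frac12$. For every law $\mu$ with finite second moment, some
concatenation $S$ of at most
\[
4+\frac{8\log M}{\log(1/\eps)}
\]
blocks satisfies $\Ex_\mu\|E_Se\|^2\le\eps^2\,\Ex_\mu\|e\|^2$. In particular,
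\[
\Tf(\eps)\le4\,\Tr(\eps)+\frac{8\,\Tr(\eps)^2\log K}{\log(1/\eps)} .
\]
\end{restatable}

The ratio $\log M/\log(1/\eps)$ is the number of bits that the router outputs per
bit of accuracy. The proof, in Appendix~\ref{app:linear}, rests on a statement about
Gaussian data. That statement needs no contraction assumption and uses only the
router's average performance.

\begin{restatable}{proposition}{propgauss}\label{th:gauss}
Let the $E_j$ be arbitrary linear maps, let $g$ be a centered Gaussian vector, and let
$\mathcal W$ be a set of at most $M$ sequences with
$\Ex\min_{S\in\mathcal W}\|E_Sg\|^2\le\eta$, where $\eta>0$. For every integer
$k\ge1$, there are $S\in\mathcal W$ and a subspace $U$ of dimension less than $k$ such
that
\[
\Ex\,\dist(E_Sg,U)^2\le3M^{2/k}\eta .
\]
\end{restatable}

For example, let $\mathcal L$ be symmetric positive definite, use the energy norm,
and start from zero with a centered Gaussian forcing. A Galerkin correction on $U$
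leaves exactly the error $\dist(\cdot,U)$. Take $k=\lceil T\log K\rceil$. Then one
fixed sequence of $T$ steps, followed by one coarse correction of dimension less than
$T\log K$, has root-mean-square error at most five times that of the best $T$-step
router.

\subsection{Asymptotic Rates}

At high accuracy, both constants in Theorem~\ref{th:linear} can be replaced by one,
and a single periodic schedule serves all initial errors.

\begin{restatable}{theorem}{thmradii}\label{th:radii}
Let $E_1,\dots,E_K$ be arbitrary real $N\times N$ matrices, and let
$\Lambda\ge\hat\rho$ satisfy $\Lambda>\tilde\rho>0$. Put
$\gr=\log(\Lambda/\tilde\rho)$ and $\gf=\log(\Lambda/\check\rho)$. Then $\gf>0$ and
\begin{equation}\label{eq:radii}
\frac{\gr}{\gf}\le1+\frac{\log K}{\gr}.
\end{equation}
\end{restatable}

The proof is in Appendix~\ref{app:radii}. For nonexpansive ensembles we may take
$\Lambda=1$. Then $\gr$ and $\gf$ are the optimal decay rates per step of routers and
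of periodic schedules. Taking $\Lambda=\hat\rho$ gives a dimension-free relation among
the three radii of any finite set of matrices with $\tilde\rho>0$:
\[
\log^2(\hat\rho/\tilde\rho)\le\log(\hat\rho/\check\rho)\,\log(K\hat\rho/\tilde\rho).
\]
\citet{dettmann2025} proved $\tilde\rho\ge\check\rho/K$, which is
$\gf\ge\gr-\log K$. Inequality \eqref{eq:radii} says $\gf\ge\gr^2/(\gr+\log K)$,
which is always stronger. The difference matters most for slowly converging solvers.
The earlier bound gives no positive rate unless the router reduces the error by a
factor greater than $K$ per step.

\subsection{Classical Smoothers}

The quadratic gap in Section~\ref{sec:lower} comes from solvers that move the error
without damping it. Classical smoothers cannot do so. For a linear nonexpansive
ensemble let $D_j=I-E_j^*E_j$, so that $\ip{D_jx}x$ is the squared error removed by
solver $j$. Consider the sector condition
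\begin{equation}\label{eq:sector}
|\ip{(I-E_j)x}y|\le\kappa\,\ip{D_jx}x^{1/2}\ip{D_jy}y^{1/2}
\qquad\text{for all }j,x,y .
\end{equation}
A self-adjoint $E_j$ with spectrum in $[-q,1]$, where $0\le q<1$, satisfies it with
$\kappa=1/(1-q)$. If $\mathcal L$ is symmetric positive definite and diagonally
dominant, this covers damped Jacobi and symmetric Gauss--Seidel in the energy inner
product. In the same setting, SOR with parameter $\omega\in(0,2)$ satisfies
\eqref{eq:sector} with $\kappa=(1+\omega)/(2-\omega)$. In particular, Gauss--Seidel
has $\kappa=2$ on every grid. Appendix~\ref{app:smoother} verifies these constants
and proves the next theorem.

\begin{restatable}{theorem}{thmsmoother}\label{th:smoother}
Suppose a linear nonexpansive ensemble satisfies \eqref{eq:sector}, and let
$T=\Tr(\frac12)<\infty$. For every law $\mu$ with finite second moment,
\[
\min_{j\in[K]}\Ex_\mu\|E_je\|^2\le
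\Big(1-\frac1{12\kappa^2T\log(2K)}\Big)\Ex_\mu\|e\|^2 .
\]
Consequently, $\Tf(\eps)\le\lceil24\kappa^2T\log(2K)\log(1/\eps)\rceil$.
\end{restatable}

Here the schedule is easy to find. At each step, choose the solver that minimizes the
mean-square error over the data, and store the resulting sequence.

\section{Related Works}

\paragraph{Hybrid PDE Solvers:}
HINTS is due to \citet{zhang2024}, and \citet{hu2025} analyze the convergence of a
related fixed cycle. The routing model and assumption \eqref{eq:nonexp} come from
\citet{rayan2025}. Their guarantee compares the error reductions of the greedy and the
optimal sequence for one initial error. It does not compare either with a sequence
shared across instances.

\paragraph{Feedback and Open-Loop Switching:}
\citet{stanford1994} showed that feedback can stabilize a switched system that no
fixed signal stabilizes. \citet{jungers2017} introduced $\tilde\rho$ and proved
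$\tilde\rho=\check\rho$ for positive matrices. \citet{dettmann2020} and
\citet{dettmann2025} bound $\tilde\rho$ from below by covering the sphere with
preimages of a small ball. Lemma~\ref{lem:det} is a Gaussian version of their
argument. Our additional step is to reuse the router on the singular directions that
the selected product leaves behind. The principle that information limits the benefit
of feedback appears in \citet{touchette2000} and in data-rate theorems
\citep{nair2004}. We know of no earlier dimension-free polynomial comparison between
$\Tr$ and $\Tf$, even for linear contractions.

\paragraph{Greedy and Randomized Corrections:}
\citet{griebel2012} and \citet{gower2019} compare greedy and random choices of subspace
corrections. The latter show that the greedy guarantee is at least as good as that of
any fixed sampling law. Theorem~\ref{th:smoother} gives a bound in the opposite
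direction, valid against all routers. Its proof combines two known devices: the
telescoping estimate behind the quantum union bound \citep{gao2015,odonnell2022}, and
randomized rounding of quadratic forms in the style of \citet{nemirovski1999}.

\paragraph{Adaptivity Gaps and Averaging:}
The ratio $\Tf/\Tr$ is analogous to the adaptivity gap of stochastic optimization
\citep{dean2008}. In Section~\ref{sec:replay}, the use of sample averages is inspired
by Maurey's empirical method \citep{pisier1981}. Lemma~\ref{lem:centroid} uses the
inequality of \citet{zarantonello1971} for nonexpansive maps and convex combinations.
Lemma~\ref{lem:uniform} is a standard Rademacher bound.

\section{Extremal Ensembles}\label{sec:lower}

The following examples match the upper bounds. They are constructed in
Appendix~\ref{app:lower}.

\begin{restatable}{theorem}{thmlower}\label{th:lower}
\leavevmode
\begin{enumerate}
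\item[(i)] For all $K,n\ge2$, there is a linear nonexpansive ensemble of $K$ solvers
such that, for all $0<\eps\le\frac12$,
\[
\Tr(\eps)\le Cn\log(1/\eps),\qquad \Tf(\eps)\ge c\,n^2\log K\,\log(1/\eps).
\]
\item[(ii)] For all $K,n\ge2$, there is an ensemble of $K$ self-adjoint maps with
spectra in $[0,1]$ such that $\Tr(\frac12)\le6n$ and
$\Tf(\eps)\ge c\,n\log K\,\log(1/\eps)$ for all $0<\eps\le\frac12$.
\item[(iii)] For every integer $d\ge2$, there is a sequence of linear nonexpansive
ensembles with $\hat\rho=1$ along which both sides of \eqref{eq:radii}, with
$\Lambda=1$, tend to $d$.
\end{enumerate}
\end{restatable}

Part (i) matches Theorem~\ref{th:main}(ii) and Theorem~\ref{th:linear} up to absolute
constants, simultaneously in time, ensemble size and tolerance. The router there
spends $n$ steps aligning the signs of the error's coordinates, and then damps a
single direction. Part (ii) matches Theorem~\ref{th:smoother} with $\kappa=1$. Part
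(iii) shows that the coefficient of $\log K$ in \eqref{eq:radii} cannot be lowered.

Neither of the two hypotheses of Theorem~\ref{th:main} can be dropped.

\begin{restatable}{proposition}{propneeded}\label{th:needed}
\leavevmode
\begin{enumerate}
\item[(i)] For $K\ge2$ and all sufficiently large $n$, there are $K$ matrices of norm
at most $1+C/(n^2\log K)$ with $\Tr(\frac12)\le Cn$ and $\Tf(\frac12)=\infty$.
\item[(ii)] For odd $N\ge3$, there are three linear nonexpansive maps on $\R^N$ and a
law $\mu$ on the unit sphere with the following properties. Every point in the support
of $\mu$ can be sent to zero in $\lceil\log_2N\rceil+1$ steps, but
$\Ex_\mu\|E_Se\|^2\ge1-|S|/N$ for every $S$.
\end{enumerate}
\end{restatable}

\section{Discussion}

For nonexpansive solvers, routing improves the worst-case halving time at most
quadratically. Nonlinearity does not enlarge this gap, since linear maps already attain
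it. For a handful of classical smoothers, the gain per halving is bounded independently
of the grid. Larger gains require a solver that expands distances, or data that are
easier for the router than its worst case. These results suggest comparing learned
routers with a freely optimized fixed sequence, in addition to a tuned HINTS period.

Two questions remain open. We do not know whether the second factor of $\log(1/\eps)$
in Theorem~\ref{th:main}(i) is necessary. We also do not know the exact gap at equal
tolerance for nonlinear ensembles as $\eps\to0$.

\appendix

\section{Proofs for Section~\ref{sec:replay}}

\subsection{Two Lemmas}

For a $1$-Lipschitz map $F$ with $F(0)=0$, put $\ell_F(x)=\|x\|^2-\|F(x)\|^2$. The
decrease in the potential \eqref{eq:V} is
\begin{equation}\label{eq:gain}
G(\mu,F):=V(\mu)-V(F\mu)
=\int\ell_F\,d\mu
+\frac12\iint\big(\|x-x'\|^2-\|F(x)-F(x')\|^2\big)\,d\mu(x)\,d\mu(x').
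\end{equation}
Both integrands are nonnegative.

\begin{lemma}\label{lem:centroid}
Let $\mu$ be a law on the unit ball, let $A$ have probability $p>0$, and let
$z=\Ex_\mu[x\mid A]$. If $F$ is as above and $\|F(z)\|\le\|z\|/2$, then
$G(\mu,F)\ge\frac12p^2\|z\|^2$. In particular, for every $u$,
\begin{equation}\label{eq:aim}
\int\ip xu_+\,d\mu(x)\le\|u\|\sqrt{2G\big(\mu,E_{\aim(\mu,u)}\big)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\mu(\cdot\mid A)$ and $z'=\Ex_\nu F(x)$. Write $\sigma^2=\Ex_\nu\|x-z\|^2$ and
$\tau^2=\Ex_\nu\|F(x)-z'\|^2$. Then $V(\nu)=\|z\|^2+2\sigma^2$ and
$V(F\nu)=\|z'\|^2+2\tau^2$. Therefore
\begin{align*}
G(\mu,F)&\overset{(a)}\ge p^2G(\nu,F)
=p^2\big(\|z\|^2-\|z'\|^2+2(\sigma^2-\tau^2)\big)\\
&\overset{(b)}\ge p^2\big(\|z\|^2-\|z'\|^2+2\|z'-F(z)\|^2\big)\\
&\overset{(c)}\ge p^2\big(\|z\|^2-2\|F(z)\|^2\big)\ge\tfrac12p^2\|z\|^2 .
\end{align*}
Here (a) follows from \eqref{eq:gain}, $\mu\ge p\nu$ and $p\ge p^2$. Step (b) uses
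$\tau^2+\|z'-F(z)\|^2=\Ex_\nu\|F(x)-F(z)\|^2\le\sigma^2$. Step (c) uses
$\|z'\|^2\le2\|z'-F(z)\|^2+2\|F(z)\|^2$.

For \eqref{eq:aim}, take $A=\{x:\ip xu>0\}$. The left side is zero if $A$ is null.
Otherwise it equals $p\ip zu\le p\|z\|\|u\|$.
\end{proof}

Let $\chi(t)=\min\{1,t_+\}$.

\begin{lemma}\label{lem:uniform}
Let $\mathcal W$ be a finite set. For each $w\in\mathcal W$, let $a_w$ be a real
measurable function and let $z_w$ be a measurable map into the unit ball. Put
$f_{w,v}(x)=\chi(a_w(x)+\ip{z_w(x)}v)$. If $x_1,\dots,x_m$ are independent with law
$\mu$, then for every $\varrho>0$,
\[
\Ex\max_{w\in\mathcal W}\sup_{\|v\|\le\varrho}
\Big(\frac1m\sum_{i=1}^mf_{w,v}(x_i)-\int f_{w,v}\,d\mu\Big)
\le\frac{2\varrho}{\sqrt m}+\sqrt{\frac{\log|\mathcal W|}{2m}} .
\]
\end{lemma}

\begin{proof}
Let $Z_w$ be the supremum over $v$ for fixed $w$, and let $\xi_1,\dots,\xi_m$ be
independent uniform signs. Then
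\[
\Ex Z_w\overset{(a)}\le\frac2m\Ex\sup_{\|v\|\le\varrho}\sum_i\xi_if_{w,v}(x_i)
\overset{(b)}\le\frac{2\varrho}m\,\Ex\Big\|\sum_i\xi_iz_w(x_i)\Big\|
\le\frac{2\varrho}{\sqrt m}.
\]
Step (a) is symmetrization. Step (b) is the contraction principle
$\Ex\sup_{t\in A}\sum_i\xi_i\varphi_i(t_i)\le\Ex\sup_{t\in A}\sum_i\xi_it_i$, valid for
bounded $A\subset\R^m$ and $1$-Lipschitz $\varphi_i$, applied with
$\varphi_i(t)=\chi(a_w(x_i)+t)$. See \citet[Lemmas 26.2 and 26.9]{ssbd2014}.

Changing one sample changes $Z_w$ by at most $1/m$. The bounded differences estimate
\citep{mcdiarmid1989} gives $\Ex\exp(t(Z_w-\Ex Z_w))\le\exp(t^2/(8m))$ for $t>0$. By
Jensen's inequality,
$\Ex\max_w(Z_w-\Ex Z_w)\le t^{-1}\log|\mathcal W|+t/(8m)$. Minimizing over $t$
completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{th:round}}\label{app:round}

\propround*

\begin{proof}
Fix the current law $\mu$. It is supported on the unit ball and has
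$\int\|x\|^2d\mu>\frac12$. Expectations below are over $x_1,\dots,x_m$. Let
$G=\max_iG(\mu,E_{B^i})$ be the decrease in this round. Suppose, for a contradiction,
that $\Ex G\le1/(256m)$. Put
\[
s=\sum_{i=1}^mx_i,\qquad s'=s-x_m,\qquad v=16m\,E_B(y).
\]
Since $y=s/(16m)$ and $r^6$ is a $\frac1{64}$-router, we have $\|v\|\le\|s\|/64$.

\textbf{The three candidates.}
Lemma~\ref{lem:centroid} with $p=1$, applied to $B^1$, gives
$\|\int x\,d\mu\|^2\le2\Ex G\le1/(128m)$. By independence,
\begin{equation}\label{eq:s}
\max\{\Ex\|s\|^2,\Ex\|s'\|^2\}\le m+m/128\le1.01m .
\end{equation}
Inequality \eqref{eq:aim}, applied to $B^2$, gives
\begin{equation}\label{eq:B2}
\int\ip x{-s'}_+\,d\mu(x)\le\|s'\|\sqrt{2G}.
\end{equation}
The decrease for $B^3$ is the sum of the nonnegative decreases for its two parts.
Applying \eqref{eq:gain} to the first part and \eqref{eq:aim} to the second gives
\begin{equation}\label{eq:B3}
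\int\ell_{E_B}\,d\mu\le G,\qquad
\int\ip{E_B(x)}v_+\,d\mu(x)\le\|v\|\sqrt{2G}.
\end{equation}

\textbf{An inequality for each sample.}
Expand $\|E_B(x_i)-E_B(y)\|^2\le\|x_i-y\|^2$ and discard $\|E_B(y)\|^2$. This gives
\[
2\ip{x_i}y\le\ell_{E_B}(x_i)+\|y\|^2+2\ip{E_B(x_i)}{E_B(y)} .
\]
After multiplication by $8m$, it reads
\[
\ip{x_i}s\le\frac{\|s\|^2}{32m}+8m\,\ell_{E_B}(x_i)+\ip{E_B(x_i)}v .
\]
For each value $w$ of $r^6$, define
$f_{w,u}(x)=\chi(8m\,\ell_{E_w}(x)+\ip{E_w(x)}u)$. Then
\begin{equation}\label{eq:key}
\|x_i\|^2\le\ip{x_i}{x_i-s}_++\frac{\|s\|^2}{32m}+f_{B,v}(x_i).
\end{equation}
Indeed, if the argument of $\chi$ is at most one, this follows from the preceding
display. Otherwise it follows from $\|x_i\|\le1$.

\textbf{Averaging.}
We average \eqref{eq:key} over $i$ and take expectations. The left side becomes
$\int\|x\|^2d\mu$. For the first term on the right, exchangeability and the
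independence of $x_m$ and $s'$ give
\[
\Ex\ip{x_i}{x_i-s}_+=\Ex\int\ip x{-s'}_+\,d\mu(x)
\le\sqrt{2\,\Ex\|s'\|^2\,\Ex G}\le\sqrt{1.01/128}<0.09,
\]
where we used \eqref{eq:B2}, Cauchy--Schwarz and \eqref{eq:s}. The second term
contributes at most $1.01/32<0.04$.

For the third term, set $\varrho=\sqrt m/16$. Let $v'=v$ if $\|v\|\le\varrho$, and
$v'=0$ otherwise. Let $Z$ be the maximal deviation in Lemma~\ref{lem:uniform} for the
functions $f_{w,u}$ with $\|u\|\le\varrho$. Since $0\le f_{w,u}\le1$,
\begin{align*}
\frac1m\sum_if_{B,v}(x_i)
&\le\mathbf 1_{\|v\|>\varrho}+\frac1m\sum_if_{B,v'}(x_i)
\le\mathbf 1_{\|v\|>\varrho}+Z+\int f_{B,v'}\,d\mu\\
&\le\mathbf 1_{\|v\|>\varrho}+Z+8mG+\|v\|\sqrt{2G},
\end{align*}
where the last step uses \eqref{eq:B3}. The four expectations are bounded as follows:
\begin{align*}
\Pr(\|v\|>\varrho)&\le\Pr(\|s\|^2>16m)\le1.01/16<0.07, &
\Ex Z&\le\tfrac18+\sqrt{\tfrac{6\log M}{2m}}\le0.225,\\
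8m\,\Ex G&\le\tfrac1{32}<0.04, &
\Ex\big[\|v\|\sqrt{2G}\big]&\le0.09/64<0.01 .
\end{align*}
Altogether, $\int\|x\|^2d\mu<0.09+0.04+0.345<\frac12$, a contradiction.

Finally, $V$ is nonincreasing and lies in $[0,2]$. If $\tau$ is the number of rounds,
summing the conditional decreases gives
$2\ge\sum_{t\ge1}\Pr(\tau\ge t)/(256m)$. Thus $\Ex\tau\le512m$. Each round appends at
most seven blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\thmmain*

\begin{proof}
For $t>0$, the maps $x\mapsto E_j(tx)/t$ are nonexpansive and have the router
$x\mapsto r(tx)$. Some run of Algorithm~\ref{alg:replay} uses no more than the expected
number of blocks. Proposition~\ref{th:round} therefore implies the following statement.
\begin{quote}
$(\ast)$ For every $t>0$ and every law $\nu$ on $\{\|x\|\le t\}$, some concatenation $S$
of at most $3584\lceil300\log M\rceil$ blocks satisfies $\Ex_\nu\|E_S(x)\|^2\le t^2/2$.
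\end{quote}

\textbf{Part (ii).}
Let $\phi=\Ex_\mu\|x\|^2$, which we may assume is positive. Let $\nu$ be the law of
$x/\|x\|$ under the probability measure $\|x\|^2d\mu(x)/\phi$. Scale equivariance gives
$\Ex_\mu\|E_S(x)\|^2=\phi\,\Ex_\nu\|E_S(x)\|^2$ for every $S$. Thus $(\ast)$ halves the
second moment. Replace $\mu$ by $E_S\mu$ and repeat, for $\lceil2\log_2(1/\eps)\rceil$
stages in total.

\textbf{Part (i).}
Rescale so that $R=1$, and suppose the current law has $\phi=\Ex_\mu\|x\|^2>\eps^2$. Let
$W=\sup_{0<t\le1}t^2\mu(\|x\|\ge t)$. Splitting the following integral at $\eps/2$ gives
\[
\phi=\int_0^12t\,\mu(\|x\|\ge t)\,dt\le\eps^2/4+2W\log(2/\eps).
\]
Hence some $t\in(0,1]$ has $t^2\mu(\|x\|\ge t)\ge\phi/(4\log(2/\eps))$.

Condition on $\|x\|\ge t$, and apply $(\ast)$ to the law of $\hat x=tx/\|x\|$. Let
$F=E_S$ be the resulting map. With $d=\|x\|-t\ge0$, we have
$\|F(x)\|\le\|F(\hat x)\|+d$ and $\|F(\hat x)\|\le t$. Therefore
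\[
\ell_F(x)\ge(t+d)^2-(\|F(\hat x)\|+d)^2\ge t^2-\|F(\hat x)\|^2 .
\]
Also $\ell_F\ge0$ on $\{\|x\|<t\}$. It follows that
\[
\int\ell_F\,d\mu\ge\frac{t^2}2\,\mu(\|x\|\ge t)\ge\frac{\phi}{8\log(2/\eps)} .
\]
After at most $\lceil16\log(2/\eps)\log(1/\eps)\rceil$ such stages, the second moment is
at most $\eps^2$.

The bounds on $\Tf$ follow by taking blocks of length $T$ and $M=K^T$.
\end{proof}

\section{Proofs for Section~\ref{sec:linear}}

We use orthonormal coordinates for the chosen inner product, except when verifying
\eqref{eq:sector} for SOR.

\subsection{Proof of Proposition~\ref{th:gauss}}

\begin{lemma}\label{lem:det}
Let $F_1,\dots,F_M$ be matrices, let $g\sim\mathcal N(0,\Sigma)$, and let $t>0$. For
some $w$,
\[
\log\det(I+tF_w\Sigma F_w^\top)\le2\log M+t\,\Ex\min_{w'}\|F_{w'}g\|^2 .
\]
\end{lemma}

\begin{proof}
The Gaussian integral and Jensen's inequality give
\[
\sum_w\det(I+tF_w\Sigma F_w^\top)^{-1/2}
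=\Ex\sum_w\exp\big(-\tfrac t2\|F_wg\|^2\big)
\ge\exp\big(-\tfrac t2\Ex\min_w\|F_wg\|^2\big).
\]
Choose the largest of the $M$ summands on the left.
\end{proof}

\propgauss*

\begin{proof}
Let $\Sigma$ be the covariance of $g$. Apply Lemma~\ref{lem:det} with $t=k/\eta$ to obtain
$S\in\mathcal W$. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues of
$E_S\Sigma E_S^\top$, with orthonormal eigenvectors $u_i$. With $\beta=1+(2/k)\log M$,
the lemma gives
\[
\sum_i\log(1+t\lambda_i)\le k\beta .
\]
The summands are nonnegative and nonincreasing, so $\log(1+t\lambda_i)\le\beta$ for
$i\ge k$. By convexity, $\exp(s)-1\le s\exp(\beta)/\beta$ on $[0,\beta]$. Hence
\begin{equation}\label{eq:tail}
\sum_{i\ge k}\lambda_i\le\frac{\exp(\beta)}{t\beta}\sum_{i\ge k}\log(1+t\lambda_i)
\le\eta\exp(\beta)\le3M^{2/k}\eta .
\end{equation}
For $U=\operatorname{span}\{u_i:i<k\}$, the left side equals $\Ex\dist(E_Sg,U)^2$.
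\end{proof}

\subsection{Proof of Theorem~\ref{th:linear}}\label{app:linear}

\thmlinear*

\begin{proof}
Mean-square errors depend on $\mu$ only through $\Sigma=\Ex_\mu ee^\top$. We may
therefore assume that $\mu=\mathcal N(0,\Sigma)$ and $\tr\Sigma=1$. Let
$k=1+\lfloor2\log M/\log(1/\eps)\rfloor$, so that $M^{8/k}\le\eps^{-4}$.

Apply the proof of Proposition~\ref{th:gauss} to the at most $M^4$ values of $r^4$, with
$\eta=\eps^8$. By \eqref{eq:tail}, one of these values, $S^0$, satisfies
\[
E_{S^0}\Sigma E_{S^0}^\top=\sum_i\lambda_iu_iu_i^\top,\qquad
\sum_{i\ge k}\lambda_i\le3M^{8/k}\eps^8\le3\eps^4 .
\]
Also $\sum_i\lambda_i\le1$, because $E_{S^0}$ is nonexpansive.

We now treat the leading eigenvectors one at a time. Put $H_0=I$. For
$1\le i\le\min\{k-1,N\}$, let $S^i=r^4(H_{i-1}u_i)$ and $H_i=E_{S^i}H_{i-1}$. Let $H$ be
the last of these maps. Nonexpansiveness gives $\|Hu_i\|\le\eps^4$ for $i<k$, and
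$\|Hu_i\|\le1$ for all $i$. For $S=S^0\oplus S^1\oplus\cdots$,
\[
\Ex_\mu\|E_Se\|^2=\sum_i\lambda_i\|Hu_i\|^2\le\eps^8+3\eps^4\le\eps^2 .
\]
This sequence has at most $4k$ blocks. Taking $M=K^{\Tr(\eps)}$ gives the bound on $\Tf$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:radii}}\label{app:radii}

\thmradii*

\begin{proof}
We show that $\gf\ge\gr^2/(\gr+\log K)$. Both sides are continuous in $\Lambda$, so we may
assume $\Lambda>\hat\rho$. After dividing the matrices by $\Lambda$, we have
$\Lambda=1>\hat\rho$. Fix $0<\alpha<\gr$. By the definitions of $\hat\rho$ and
$\tilde\rho$, there is $D\ge1$ with two properties. First, $\|E_S\|\le D$ for all $S$.
Second,
\begin{equation}\label{eq:alpha}
\min_{|S|=n}\|E_Se\|\le D\exp(-\alpha n)\|e\|\qquad\text{for all }e\text{ and all }n\ge0 .
\end{equation}

Apply Lemma~\ref{lem:det} to the $K^n$ products of length $n$, with $\Sigma=I$ and
$t=\exp(2\alpha n)$. It gives a product $F$ whose singular values satisfy
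\[
\sum_{i=1}^N\log(1+t\sigma_i^2)\le2n\log K+D^2N .
\]
Let $u_i$ be the corresponding left singular vectors, and put
$n_i=\lceil\log(1+t\sigma_i^2)/(2\alpha)\rceil$. Then
$\sigma_i\exp(-\alpha n_i)\le\exp(-\alpha n)$.

For $i=1,\dots,N$ in turn, append a sequence of length $n_i$ that satisfies
\eqref{eq:alpha} for the current image of $u_i$. Let $H$ be the product of all appended
sequences. The factors before and after the $i$th sequence each have norm at most $D$, so
$\|Hu_i\|\le D^3\exp(-\alpha n_i)$. Therefore
\[
\|HF\|^2\le\sum_i\sigma_i^2\|Hu_i\|^2\le ND^6\exp(-2\alpha n).
\]
The length $L_n$ of the product $HF$ satisfies
\[
L_n=n+\sum_in_i\le n\Big(1+\frac{\log K}\alpha\Big)+\frac{D^2N}{2\alpha}+N .
\]
Since $\check\rho\le\|HF\|^{1/L_n}$, letting $n\to\infty$ gives
$\gf\ge\alpha^2/(\alpha+\log K)$. Finally, let $\alpha\uparrow\gr$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:smoother}}\label{app:smoother}

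\thmsmoother*

\begin{proof}
Let $\|e\|=1$. Choose a sequence $S$ of length $T$ with iterates $e_0=e,\dots,e_T$ and
$q:=\|e_T\|\le\frac12$. Then
\begin{align*}
1-q\le\ip{e-e_T}e&=\sum_{t=1}^T\ip{(I-E_{S_t})e_{t-1}}e\\
&\overset{(a)}\le\kappa\Big(\sum_t\ip{D_{S_t}e_{t-1}}{e_{t-1}}\Big)^{1/2}
\Big(\sum_t\ip{D_{S_t}e}e\Big)^{1/2}\\
&\overset{(b)}\le\kappa\,(1-q^2)^{1/2}\big(T\max_j\ip{D_je}e\big)^{1/2}.
\end{align*}
Step (a) uses \eqref{eq:sector} and Cauchy--Schwarz. In (b), the first sum telescopes.
Since $(1-q)/(1+q)\ge\frac13$, homogeneity gives
\begin{equation}\label{eq:max}
\max_j\ip{D_jx}x\ge\frac{\|x\|^2}{3\kappa^2T}\qquad\text{for all }x .
\end{equation}

Normalize $\Sigma=\Ex_\mu ee^\top$ to have trace one. Let $g\sim\mathcal N(0,\Sigma)$ and
$\tau=\max_j\tr(D_j\Sigma)$, which is positive by \eqref{eq:max}. If $\lambda_i$ are the
eigenvalues of $\Sigma^{1/2}D_j\Sigma^{1/2}$, then
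\[
\Ex\exp\Big(\frac{\ip{D_jg}g}{4\tau}\Big)
=\prod_i\Big(1-\frac{\lambda_i}{2\tau}\Big)^{-1/2}
\le\Big(1-\frac{\sum_i\lambda_i}{2\tau}\Big)^{-1/2}\le\sqrt2 .
\]
By \eqref{eq:max} and Jensen's inequality,
\[
\frac1{3\kappa^2T}\le\Ex\max_j\ip{D_jg}g\le4\tau\log(2K).
\]
Since $\min_j\Ex_\mu\|E_je\|^2=1-\tau$, the first claim follows. Iterating it gives the
second.
\end{proof}

\paragraph{The constants in \eqref{eq:sector}.}
Suppose $E$ is self-adjoint with spectrum in $[-q,1]$. Then
$I-E^2\succeq(1-q)(I-E)\succeq0$. Cauchy--Schwarz for the form of $I-E$ gives
$\kappa=1/(1-q)$.

For SOR, write $\mathcal L=\Delta+L+L^\top$, with $\Delta$ diagonal and $L$ strictly lower
triangular. Let $Q=\Delta/\omega+L$, so that $E=I-Q^{-1}\mathcal L$. Put
$\xi=Q^{-1}\mathcal Lx$ and $\zeta=Q^{-1}\mathcal Ly$. In the energy inner product,
\[
\|x\|^2-\|Ex\|^2=\xi^\top(Q+Q^\top-\mathcal L)\xi
=\Big(\frac2\omega-1\Big)\xi^\top\Delta\xi,
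\qquad \ip{(I-E)x}y=\xi^\top Q\zeta .
\]
Cauchy--Schwarz and diagonal dominance give
\[
|\xi^\top L\zeta|
\le\Big(\sum_{i,j}|L_{ij}|\xi_i^2\Big)^{1/2}\Big(\sum_{i,j}|L_{ij}|\zeta_j^2\Big)^{1/2}
\le(\xi^\top\Delta\xi)^{1/2}(\zeta^\top\Delta\zeta)^{1/2}.
\]
Hence \eqref{eq:sector} holds with
$\kappa=(1/\omega+1)/(2/\omega-1)=(1+\omega)/(2-\omega)$.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

All examples use the Euclidean norm. Suppose that $|\det E_j|\ge1-1/n$ for all $j$, where
$n\ge2$, and let $e$ be uniform on the unit sphere of $\R^N$. The arithmetic--geometric
mean inequality for the squared singular values gives
\begin{equation}\label{eq:amgm}
\Ex\|E_Se\|^2\ge|\det E_S|^{2/N}\ge\exp\Big(-\frac{4|S|}{nN}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:detlb}
\Tf(\eps)\ge\tfrac12\,nN\log(1/\eps).
\end{equation}

We also use Kashin's theorem (\citealp{kashin1977}; see
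\citealp[Chapter~6]{pisier1989}). There is an absolute constant $c_0>0$ such that, for
every $N$, some orthogonal $N\times N$ matrix $U$ satisfies
\begin{equation}\label{eq:kashin}
\max\{\|x\|_1,\|Ux\|_1\}\ge c_0\sqrt N\,\|x\|_2\qquad\text{for all }x\in\R^N .
\end{equation}

\subsection{Proof of Theorem~\ref{th:lower}}

\thmlower*

\begin{proof}
Whenever a construction has fewer than $K$ maps, we repeat one of them.

\textbf{Part (i), $K\ge4$.}
Let $p=\lfloor\log_2(K-2)\rfloor$ and $N=np$. Write a vector as $(z_1,\dots,z_n)$ with
$z_i\in\R^p$, and let $v=N^{-1/2}(1,\dots,1)$. The ensemble consists of the matrix $U$
from \eqref{eq:kashin}, the map $P=I-vv^\top/n$, and the $2^p$ signed shifts
\[
R_\sigma(z_1,\dots,z_n)=(z_2,\dots,z_n,\operatorname{diag}(\sigma)z_1),
\qquad\sigma\in\{-1,1\}^p .
\]
All maps other than $P$ are orthogonal. The map $P$ is nonexpansive and has determinant
$1-1/n$. Since $p\ge c\log K$, inequality \eqref{eq:detlb} gives the bound on $\Tf$.

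Given a unit vector, the router first applies $U$ if this is needed to make the $\ell_1$
norm at least $c_0\sqrt N$. It then applies $n$ signed shifts, chosen to make every
coordinate nonnegative. The resulting unit vector $x$ has $\ip xv\ge c_0$. Finally it
applies $P^n$, which gives
\[
\|P^nx\|^2=1-\big(1-(1-1/n)^{2n}\big)\ip xv^2\le1-c_0^2/2 .
\]
This takes at most $2n+1$ steps. Repetition gives $\Tr(\eps)\le Cn\log(1/\eps)$.

\textbf{Part (i), $K\in\{2,3\}$.}
Let $F_1,\dots,F_4$ be the maps on $\R^n$ just constructed for $K=4$. On $(\R^n)^4$, use
two maps: the cyclic permutation of the four components, and
$\operatorname{diag}(F_1,\dots,F_4)$. The router follows the component that initially has
the largest norm. It can apply any chosen $F_i$ to that component within four steps, and
the other components never grow. Thus $O(n)$ steps remove a fraction at least $c_0^2/8$ of
the squared norm. Inequality \eqref{eq:detlb} applies with $N=4n$.

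\textbf{Part (ii).}
Let $N=\max\{1,\lfloor\log_3K\rfloor\}$, and let $\{v_j\}$ be a maximal $1$-separated
subset of the unit sphere. It has two elements if $N=1$, and at most $3^N$ elements in
general by comparing volumes. Hence it has at most $K$ elements. Put
$E_j=I-v_jv_j^\top/n$. Every unit vector $e$ lies within distance one of some $v_j$. For
that index, $\ip e{v_j}\ge\frac12$, and so $\|E_je\|^2\le1-1/(4n)$. Since
$\exp(-3/2)<\frac14$, we get $\Tr(\frac12)\le6n$. The bound on $\Tf$ is \eqref{eq:detlb}.

\textbf{Part (iii).}
For small $\delta>0$, let $\{v_j\}_{j\le K}$ be a $\delta$-net of the unit sphere of
$\R^d$ with $K=O_d(\delta^{1-d})$. Put $E_j=I-(1-\delta)v_jv_j^\top$. These maps are
nonexpansive and have $1$ as an eigenvalue, so $\hat\rho=1$. They are invertible, so
$\tilde\rho>0$. If $\|e-v_j\|\le\delta$, then $\|E_je\|\le2\delta$. Hence
$\tilde\rho\le2\delta$. Each determinant equals $\delta$, so $\check\rho\ge\delta^{1/d}$.
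Together with Theorem~\ref{th:radii}, this gives
\[
\frac{d\log(1/(2\delta))}{\log(1/\delta)}\le\frac\gr\gf\le1+\frac{\log K}\gr
\le1+\frac{(d-1)\log(1/\delta)+O_d(1)}{\log(1/(2\delta))}.
\]
Both ends tend to $d$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{th:needed}}

\propneeded*

\begin{proof}
\textbf{Part (i).}
Multiply each map in Theorem~\ref{th:lower}(i) by $\exp(2/(nN))$. This factor is at most
$1+C/(n^2\log K)$. All determinants now have modulus at least one, so the first
inequality in \eqref{eq:amgm} gives $\Tf(\frac12)=\infty$. The original ensemble has a
$\frac14$-router with blocks of length at most $Cn$. After scaling, those blocks achieve
relative error at most $\frac14\exp(2C/N)$. Since $N\ge n$, this is at most $\frac12$ for
large $n$.

\textbf{Part (ii).}
Index the coordinates by $\mathbb Z/N\mathbb Z$, and let $\mu$ be uniform on the coordinate
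vectors. Use the two permutations $i\mapsto2i$ and $i\mapsto2i+1$, together with the
projection that deletes coordinate $0$. In $k$ steps, the permutations can send $i$ to
$2^ki+j$ for any $0\le j<2^k$. So they can send $i$ to $0$ once $2^k\ge N$. On the other
hand, each step of a fixed sequence annihilates at most one of the $N$ initial vectors and
preserves the norms of the others.
\end{proof}

\section{Limitations}

The operator $\mathcal L$ is fixed and the right-hand side varies, as in the experiments of
\citet{rayan2025}. If the operator varies too, a router can also gain by identifying it,
and we do not bound that gain. Except for Proposition~\ref{th:gauss}, the upper bounds
refer to the router's worst-case time. Proposition~\ref{th:needed}(ii) shows that its time
on a particular data distribution cannot be substituted in general.

The constant in Theorem~\ref{th:main} is large, and we have not optimized it. A trained
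network need not satisfy \eqref{eq:nonexp}, and \citet{rayan2025} report violations for
several of their solvers in the Euclidean norm. Finally, the ensembles in
Section~\ref{sec:lower} were designed to attain the bounds. They do not show that solvers
in current use come close to them.

\end{document}
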